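# High-Dimensional Behavior of the Baringhaus–Franz Bootstrap Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inter-point distance (energy) statistic of Baringhaus and Franz (BF) (2004) is not distribution-free, and its authors calibrate it by the bootstrap. Shi (2015) and later authors studied the statistic when the dimension $p$ grows with the total sample size $N$. In this work, we find the asymptotic size of the bootstrap test itself, with no model for the coordinates. We assume that the sample sizes are comparable, that the level $\alpha$ is at most $0.1$, and that the $L^r$ norm of the distance between two observations is at most a fixed, large enough multiple of its mean.

If $r>2$ and $p/N\to\gamma$, the largest size over all such distributions tends to $\alpha$ and the smallest tends to $1-\Phi(z_\alpha\sqrt{1+4\gamma})$. For equal sample sizes and any $r>1$, the size tends to $\alpha$ uniformly if and only if $p=o(N^{\min(1,\,2-2/r)})$. The proofs rest on a new inequality: under the same moment condition, the squared Gini mean difference is at most $4p+O(\log 2p)$ times the distance variance, and the constant $4$ is optimal.

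We also find the exact power threshold of the test for equal sample sizes, weakly dependent coordinates with bounded fourth moments, and $N=o(p)$. It lies at an energy distance of order $\sqrt p\,N^{-3/2}$, although the permutation test based on the same statistic detects every energy distance of larger order than $1/N$.

# Introduction

A test consists of a statistic and a critical value. When the number of variables is comparable to the number of observations, a statistic may remain informative while the classical rule for its critical value breaks down.

## 0.1 Resampling In High Dimension

El Karoui and Purdom (2018) showed that standard bootstraps in regression fail when the dimension is proportional to the sample size. For the squared norm of a sample mean, resampling and plug-in calibrations were studied by Xu, Zhang and Wu (2014), Giessing and Fan (2020) and Fang and Koike (2024). The difficulty there is known. The sample covariance matrix overestimates $\operatorname{tr}\Sigma^2$ by about $(\operatorname{tr}\Sigma)^2/N$, so the effective rank of $\Sigma$ has to be small compared with $N$.

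A nonparametric two-sample statistic is also the squared norm of a mean, but in an infinite-dimensional space. Its effective rank depends on the unknown distribution, and it is not clear that $p$ controls it at all.

## 0.2 The BF-test And Its Critical Values

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent observations in $\mathbb R^p$. Let $N=m+n$ and write $Z_1,\dots,Z_N$ for the pooled sample. To test $H_0:F=G$, Baringhaus and Franz (2004) use $T^{BF}_{m,n}=S/2$, where
$$S=\frac{mn}{N}\Big[\frac2{mn}\sum_{i,j}\|X_i-Y_j\|-\frac1{m^2}\sum_{i,j}\|X_i-X_j\|-\frac1{n^2}\sum_{i,j}\|Y_i-Y_j\|\Big].$$
Let $S^*$ be the same statistic computed from samples of sizes $m$ and $n$ drawn with replacement from the pooled sample. Let $\hat c$ be its smallest conditional $(1-\alpha)$-quantile. The *BF-test* rejects when $S>\hat c$. We write $\Pi(F,G)$ for its rejection probability. For a fixed distribution it is asymptotically exact; see also Arcones and Giné (1992).

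Biswas and Ghosh (2014) reported that the BF-test can have very low power when $p$ is large. Shi (2015) studied a $U$-statistic version of $S$ for $\min(m,n)=o(p)$ by a Taylor expansion of the distance, under a mixing condition and with normal critical values. Sharper results have since been obtained for permutation tests (Zhu and Shao, 2021), for studentized statistics (Chakraborty and Zhang, 2021; Gao and Shao, 2023; Yan and Zhang, 2023) and for general $U$-statistics (Huang et al., 2023). They assume a model for the coordinates, or moment ratios of the kernel that must be checked in each model. We are not aware of an earlier result that gives the range of dimensions in which the original BF-test is valid, or its worst-case size outside that range.

## 0.3 Distance Variance

For a signed measure $w$ with total mass zero and finite first moment, put
$$\mathcal E(w)=-\iint\|x-y\|\,dw(x)\,dw(y).$$
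Then $\mathcal E(w)\ge0$ (Schoenberg, 1938), and $\mathcal E(F-G)$ is the energy distance.

Let $H$ be a distribution with finite mean which is not a point mass, and let $Z,Z'\sim H$ be independent. Define
$$\Delta=\mathbb E\|Z-Z'\|,\qquad d(x)=\mathbb E\|x-Z\|,$$
$$h(x,y)=d(x)+d(y)-\|x-y\|-\Delta,\qquad V^2=\mathbb Eh(Z,Z')^2 .$$
Here $\Delta$ is the Gini mean difference and $V^2$ is the distance variance of Székely, Rizzo and Bakirov (2007).

The kernel $h$ is positive definite, so $h(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for a continuous map $\varphi$ into a separable Hilbert space. The vector $U=\varphi(Z)$ has mean zero. Its covariance operator $\Gamma$ has the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ as the integral operator $\mathcal K$ of $h$ on $L^2(H)$, and
$$\sum_k\lambda_k=\Delta,\qquad\sum_k\lambda_k^2=V^2 .$$
Thus the effective rank is $\Delta^2/V^2$. Edelmann, Richards and Vogel (2020) gave upper bounds for $V$, among them $V\le\Delta$. We need a bound in the opposite direction.

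## 0.4 Organization

In Chapter 1 we bound $\Delta^2/V^2$ in terms of $p$. In Chapter 2 we derive the limits of $S$ and $S^*$, and from them the size and power of the BF-test. Chapter 3 gives numerical values and conclusions.

# Chapter 1. Behavior of the distance kernel as $p\to\infty$

In the expansion used by Shi (2015), the main contributor to the BF statistic is an inner product, which is a kernel of rank $p$. In this chapter we arrange the expansion so that the remainder is positive definite. It then no longer has to be small, and no mixing condition is needed.

## 1.1 Assumptions

Fix $r>1$ and $K\ge r+1$. Let $\mathcal C_p(r,K)$ be the class of distributions on $\mathbb R^p$ with $0<\Delta<\infty$ and
$$\big(\mathbb E\|Z-Z'\|^r\big)^{1/r}\le K\Delta .$$
The class contains the standard normal distribution on every nonzero subspace of $\mathbb R^p$, because for it the ratio of the two moments is at most $\sqrt{\pi\max(1,r-1)/2}$. In this chapter $H\in\mathcal C_p(r,K)$, and $C$ denotes constants depending only on $r$.

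In the proofs we may assume that $H$ has no atoms. Indeed, adding a small independent normal vector to $Z$ changes $\|Z-Z'\|$ by an arbitrarily small amount in every $L^q$, $q<\infty$. Double centering is a contraction in $L^2$, so $\Delta$, $V$ and each $\lambda_k$ change arbitrarily little. The constant $K$ is at worst doubled.

## 1.2 Taylor Expansion of the Kernel

We first choose the center of the expansion. The function
$$\Psi(o,\rho)=\mathbb E\sqrt{\|Z-o\|^2+\rho^2}-\rho/\sqrt2$$
is continuous and coercive on $\mathbb R^p\times[0,\infty)$. Let $(o,\rho)$ be a minimizer. Since $H$ has no atoms, $\partial_\rho\Psi=-1/\sqrt2$ at $\rho=0$, so $\rho>0$. Translate so that $o=0$, and put
$$R=\|Z\|,\qquad\theta=\frac{\rho}{\sqrt{R^2+\rho^2}},\qquad f(x)=\frac{(\sqrt2\rho)^{1/2}\,x}{\sqrt{\|x\|^2+\rho^2}} .$$
The first-order conditions are
$$\mathbb Ef(Z)=0,\qquad\mathbb E\theta=1/\sqrt2. \tag{1.1}$$
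The minimum of $\Psi$ is at most $\inf_x d(x)\le\Delta$, and it is at least $(1-1/\sqrt2)\,\mathbb E\sqrt{R^2+\rho^2}$. Also $R\le d(Z)+\mathbb ER$. Hence
$$\rho\le4\Delta,\qquad\mathbb ER\le4\Delta,\qquad(\mathbb ER^r)^{1/r}\le5K\Delta. \tag{1.2}$$

Let $A$ be the operator on $L^2(H)$ with kernel $\langle f(x),f(y)\rangle$. To measure the variation of $R$, define
$$g(u)=\frac13\int_1^4e^{-tu^2/2}dt,\qquad s_j=2^j\rho,\qquad\beta_j=s_j\operatorname{Var}g(R/s_j),\qquad\beta^2=\sum_{j\ge0}\beta_j^2 .$$

**Lemma 1.2.1.** *We have $\lambda_1+\dots+\lambda_p\ge\operatorname{tr}A$. For an absolute constant $c_0>0$,*
$$V^2\ge\|A\|_{HS}^2+c_0^2\beta^2\ge\frac{(\operatorname{tr}A)^2}{p}+c_0^2\beta^2 .$$

*Proof.* With $c=(2\pi)^{-1/2}$ we have
$$\|z\|=c\int_0^\infty(1-e^{-t\|z\|^2/2})\,t^{-3/2}dt,\qquad u^{-1/2}=c\int_0^\infty e^{-tu/2}\,t^{-1/2}dt .$$
Use the first formula with $z=x-y$ and expand $e^{t\langle x,y\rangle}$. For $w$ of total mass zero this gives
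$$\mathcal E(w)=\sum_{k\ge0}\frac c{k!}\int_0^\infty\Big\|\int e^{-t\|x\|^2/2}x^{\otimes k}\,dw(x)\Big\|^2t^{k-3/2}\,dt .$$
All terms are nonnegative. We keep those with $k=0$ and $k=1$.

Apply the Cauchy–Schwarz inequality for the measure $c\,t^{-1/2}dt$, against the function $e^{-t\rho^2/2}$. By the second formula, the term $k=1$ is at least $\|\int f\,dw\|^2$.

In the term $k=0$, the intervals $[s_j^{-2},4s_j^{-2}]$ do not overlap. The $j$th has length $3s_j^{-2}$, and $t^{-3/2}\ge s_j^3/8$ on it. Jensen's inequality on each interval gives, with $c_0=3c/8$,
$$\mathcal E(w)\ge\Big\|\int f\,dw\Big\|^2+c_0\sum_js_j\Big(\int g(\|x\|/s_j)\,dw(x)\Big)^2 .$$

Take $dw=u\,dH$ with $u$ bounded and of mean zero. We obtain $\mathcal K\succeq A+\sum_jB_j$, where $B_j$ is the rank-one positive operator built from the centered function $g(\|x\|/s_j)$, with eigenvalue $c_0\beta_j$. The inequality holds on all of $L^2(H)$ because these operators annihilate constants; for $A$ this is (1.1).

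Eigenvalues are monotone in the operator order, $A$ has rank at most $p$, and a product of two positive operators has nonnegative trace. The claims follow. □

Now let
$$J=\rho\,\mathbb E\frac{(\theta-1/\sqrt2)^2}{\theta}.$$
Since $\theta\le1$, we have $\rho\operatorname{Var}\theta\le J$.

**Lemma 1.2.2.** $\Delta\le\sqrt2\rho+4J\le2\operatorname{tr}A+7J$.

*Proof.* Add $k$ new orthogonal coordinates, and let $H_k$ be uniform on the $k$ points at distance $\rho$ along their positive axes. The inequality $\mathcal E(H-H_k)\ge0$ reads
$$\Delta\le2\rho\,\mathbb E\theta^{-1}-\sqrt2\rho\,(1-1/k).$$
By (1.1), $\rho\,\mathbb E\theta^{-1}=\sqrt2\rho+2J$. Letting $k\to\infty$ gives the first inequality. The second follows from
$$\operatorname{tr}A=\sqrt2\rho\,\mathbb E(1-\theta^2)=\sqrt2\rho\,\big(\tfrac12-\operatorname{Var}\theta\big)\ge\rho/\sqrt2-\sqrt2J .\qquad\square$$

**Lemma 1.2.3.** *For every $0<\eta\le1/2$, we have $J\le C\beta\sqrt{\log(K/\eta)}+4\eta\Delta$.*

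*Proof.* Markov's inequality for $1-\theta$ gives
$$\mathbb P(R>3\rho)\le\frac{1-1/\sqrt2}{1-1/\sqrt{10}}<\frac12 .$$
Let $R'$ be an independent copy of $R$. Since $g$ is strictly decreasing,
$$\operatorname{Var}g(R/s_j)\ge(g(3)-g(4))^2\,\mathbb P(R>4s_j)\,\mathbb P(R'\le3\rho).$$
Therefore
$$s_j\,\mathbb P(R>4s_j)\le C\beta_j. \tag{1.3}$$

For $0\le u'\le3$ and all $u\ge0$,
$$|(1+u^2)^{-1/2}-(1+u'^2)^{-1/2}|\le C|g(u)-g(u')| .$$
For $u\le4$ this holds because the derivative of $g$ with respect to $u^2$ is bounded away from zero. For $u>4$ it holds because $|g(u)-g(u')|\ge g(3)-g(4)$. Take $u=R/\rho$ and $u'=R'/\rho$, square, and average conditionally on $R'\le3\rho$. This gives $\rho\operatorname{Var}\theta\le C\beta_0$.

On $\{R\le4\rho\}$ we have $\theta^{-1}\le\sqrt{17}$, and on its complement $\rho/\theta\le2R$. So
$$J\le C\beta_0+2\,\mathbb E[R;\,R>4\rho].$$
Put $T=((5K)^r/\eta)^{1/(r-1)}$. The values $R\le\eta\Delta$ contribute at most $\eta\Delta$ to the last expectation. By (1.2), so do the values $R>T\Delta$. The remaining values lie in at most $C\log(K/\eta)$ of the intervals $(4s_j,8s_j]$. By (1.3), the $j$th interval contributes at most $C\beta_j$. The Cauchy–Schwarz inequality finishes the proof. □

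## 1.3 A Dimension Bound for the Effective Rank

**Theorem 1.3.1.** *For every $r>1$ there is a constant $C_r$ such that every $H\in\mathcal C_p(r,K)$ satisfies*
$$\Delta^2\le\big(4p+C_r\log(2pK)\big)\,V^2 .$$
*For $H=N_p(0,I_p)$ we have $\Delta^2\sim2p$ and $V^2\to1/2$ as $p\to\infty$, so the constant $4$ is optimal.*

*Proof.* By the three lemmas and the Cauchy–Schwarz inequality,
$$(1-28\eta)\Delta\le2\sqrt p\,\frac{\operatorname{tr}A}{\sqrt p}+C\beta\sqrt{\log(K/\eta)}\le\big(4p+C\log(K/\eta)\big)^{1/2}V .$$
Take $\eta=1/(56p)$ and use $(1-1/(2p))^{-2}\le1+3/p$.

For the normal distribution put $u=\|Z-Z'\|^2$ and $u_0=2p$. Then
$$\Big|\sqrt u-\sqrt{u_0}-\frac{u-u_0}{2\sqrt{u_0}}\Big|\le\frac{(u-u_0)^2}{2u_0^{3/2}},$$
and the right side is $O(p^{-1/2})$ in $L^2$. Thus $\Delta^2\sim2p$. Double centering gives $h(Z,Z')=\langle Z,Z'\rangle/\sqrt{2p}+O(p^{-1/2})$ in $L^2$, so $V^2\to1/2$. □

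**Remark.** The term $\log K$ is needed even for $p=1$. Let $1\le Z\le e^L$, with $\mathbb P(Z>x)=1/x$ for $1\le x<e^L$. We can take $\varphi(z)=\sqrt2\,(1\{z\le\cdot\}-H(\cdot))\in L^2(\mathbb R)$, which gives
$$\Delta=2\int H(1-H)\ge2(L-1),\qquad V^2=8\iint_{x<y}H(x)^2(1-H(y))^2\,dx\,dy\le8L .$$
For large $L$ this distribution belongs to $\mathcal C_1(r,e^L)$.

The next theorem describes all distributions in the class with large effective rank. Part (ii) says that they have the simplex geometry found by Hall, Marron and Neeman (2005) under mixing.

**Theorem 1.3.2.** *Fix $r>1$ and $K$. Consider any sequence of dimensions $p$ and distributions in $\mathcal C_p(r,K)$ with $V/\Delta\to0$. Then*

*(i) $\liminf\,(\lambda_1+\dots+\lambda_p)/\Delta\ge1/2$;*

*(ii) $\|Z-Z'\|/\Delta\to_p1$.*

*Proof.* We have $\beta\le V/c_0$, and $\eta$ is arbitrary in Lemma 1.2.3. So $J=o(\Delta)$, and (i) follows from Lemmas 1.2.1 and 1.2.2.

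By Lemma 1.2.2 and (1.2), $\rho$ is of the same order as $\Delta$. Hence $\operatorname{Var}\theta\to0$, which gives $R/\rho\to_p1$. Next,
$$\langle f(Z),f(Z')\rangle=\sqrt2\,\theta\theta'\langle Z,Z'\rangle/\rho$$
has $L^2$ norm $\|A\|_{HS}\le V=o(\rho)$. So $\langle Z,Z'\rangle/\rho^2\to_p0$, and $\|Z-Z'\|/\rho\to_p\sqrt2$. These variables are bounded in $L^r$, so $\Delta/\rho\to\sqrt2$. □

# Chapter 2. Behavior of the BF-test as $m,n,p\to\infty$

We first find the limits of $S$ and $S^*$ on a common scale. We then compare them, using Chapter 1 to identify the worst case.

## 2.1 Assumptions

The dimension and the distributions may depend on $N$, and $p$ is allowed to stay bounded. The quantities of Section 0.3 now refer to $H=(mF+nG)/N$. We write $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. The variables $\xi,\xi_0,\xi_1,\dots$ are independent standard normal.

(A1) $N\to\infty$, the ratio $m/N$ stays bounded away from $0$ and $1$, and $\alpha\in(0,0.1]$ is fixed.

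(A2) $H\in\mathcal C_p(r,K)$ for fixed $r>1$ and $K\ge r+1$.

(A3) Either $r>2$, or $p=o(N^{2-2/r})$.

Put $U_i=\varphi(Z_i)$ and $\bar U=N^{-1}\sum U_i$. Let $a_i=\sqrt{n/(mN)}$ for $i\le m$ and $a_i=-\sqrt{m/(nN)}$ for $i>m$. Then $\sum a_i=0$, $\sum a_i^2=1$, $\max a_i^2=O(1/N)$, and $S=\|\sum a_iU_i\|^2$. Define
$$\hat\Gamma=\frac1N\sum_i(U_i-\bar U)\otimes(U_i-\bar U),\qquad\hat\Delta=\operatorname{tr}\hat\Gamma,\qquad\tau^2=V^2+\frac{\Delta^2}N .$$
With $D_i=\|U_i\|^2$, we have
$$S-\hat\Delta=W+\sum_i\Big(a_i^2-\frac1N\Big)(D_i-\Delta)+\|\bar U\|^2,\qquad W=\sum_{i\ne j}a_ia_j\langle U_i,U_j\rangle. \tag{2.1}$$
Note that $\mathbb E\|\bar U\|^2\le\Delta/N=o(\tau)$. Let $D=\|U\|^2=2d(Z)-\Delta$, so that $\mathbb ED=\Delta$.

**Lemma 2.1.1.** *Under (A1)–(A3) there is $M=o(N\tau)$ such that*
$$\nu:=\mathbb E[D;\,D>M]=o(M/N),\qquad\mathbb E[(D-\Delta)^2;\,D\le M]=o(N\tau^2).$$
*Consequently $\nu=o(\tau)$, $\mathbb P(\max_iD_i>M)\to0$, and $\mathbb E[D^2;\,D\le M]=\Delta^2+o(N\tau^2)$.*

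*Proof.* Let $\epsilon=\Delta/(N^{1-1/r}\tau)$. Then $\epsilon\to0$. For $r>2$ this follows from $\tau\ge\Delta/\sqrt N$, and for $r\le2$ from Theorem 1.3.1 and (A3). Take $M=\sqrt\epsilon\,N\tau$. Since $\mathbb ED^r\le(2K\Delta)^r$,
$$N\nu/M\le N\,\mathbb ED^r/M^r\le(2K\sqrt\epsilon)^r\to0 .$$

For $r\le2$, the second expectation is at most $M^{2-r}\mathbb ED^r+\Delta^2=o(N\tau^2)$. For $r>2$, it is at most $4\operatorname{Var}\|Z-Z'\|$. Along a subsequence on which $V/\Delta$ is bounded below, this is $O(V^2)$. Along one on which $V/\Delta\to0$, it is $o(\Delta^2)$ by Theorem 1.3.2(ii) and (A2). Both are $o(N\tau^2)$.

The consequences follow from $\sum_i\mathbb P(D_i>M)\le N\nu/M$ and by expanding $(D-\Delta)^2$. □

Every subsequence has a further subsequence along which
$$\frac{\lambda_k}\tau\to\ell_k\ \text{ for all }k,\qquad\frac{\Delta^2}{N\tau^2}\to b\in[0,1]. \tag{2.2}$$
We work along such a subsequence. Put $b_0=1-b-\sum_k\ell_k^2$, which is nonnegative by Fatou's lemma, and
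$$Q=\sum_{k\ge1}\ell_k(\xi_k^2-1)+\sqrt{2b_0}\,\xi_0,\qquad Q^*=Q+\sqrt{2b}\,\xi .$$

## 2.2 Asymptotic distribution of $S$ under $H_0$

The following lemma uses the replacement method of Lindeberg, as applied to quadratic forms by Rotar' (1979) and Huang et al. (2023).

**Lemma 2.2.1.** *Assume (A1)–(A3) and (2.2). For each $N$, let $\zeta_1,\dots,\zeta_N$ be i.i.d. centered vectors with $\|\zeta_i\|^2\le4M$ and covariance $\Lambda$. Suppose that $\|\Lambda-\Gamma\|_{op}=o(\tau)$ and $\operatorname{tr}\Lambda^2/\tau^2\to1-b+b'$ for some $b'\ge0$. Then*
$$\tau^{-1}\sum_{i\ne j}a_ia_j\langle\zeta_i,\zeta_j\rangle\to_dQ+\sqrt{2b'}\,\xi .$$

*Proof.* Let $v=\|\Lambda\|_{HS}$, so that $v=O(\tau)$ and $v\le4M$. Replace the $\zeta_i$ one at a time by independent Gaussian vectors $\mathcal G_i$ with covariance $\Lambda$. At step $i$, the part of the sum that involves the $i$th vector is
$$L_i=2a_i\Big\langle\chi_i,\sum_{j\ne i}a_j\chi_j\Big\rangle,$$
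where each $\chi_j$ is $\zeta_j$ or $\mathcal G_j$. Given the other vectors, the first two moments of $L_i$ are the same for both choices of $\chi_i$.

In all cases
$$\mathbb E\langle\chi_i,\Lambda\chi_i\rangle^2=O(Mv^3),\qquad\mathbb E\langle\chi_i,\chi_j\rangle^4=O(M^2v^2).$$
For bounded vectors, use $\langle\zeta_i,\Lambda\zeta_i\rangle\le4Mv$, $|\langle\zeta_i,\zeta_j\rangle|\le4M$ and $\mathbb E\langle\zeta_i,\Lambda\zeta_i\rangle=\mathbb E\langle\zeta_i,\zeta_j\rangle^2=v^2$. For Gaussian vectors, use $\mathbb E\langle\mathcal G_i,\Lambda\mathcal G_i\rangle^2\le3v^4$ and $\mathbb E\langle\mathcal G_i,x\rangle^4=3\langle x,\Lambda x\rangle^2$.

Conditioning on $\chi_i$, we get $\mathbb EL_i^2=O(\tau^2/N)$ and
$$\mathbb EL_i^4=O\big(N^{-2}(M\tau^3+M^2\tau^2/N)\big)=o(\tau^4/N).$$
Hence $\mathbb E|L_i|^3=o(\tau^3/N)$ uniformly in $i$. By Taylor's formula, the $N$ replacements change the characteristic function of the normalized sum by $o(1)$.

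The Gaussian sum equals
$$\Big(\big\|\textstyle\sum a_i\mathcal G_i\big\|^2-\operatorname{tr}\Lambda\Big)-\sum a_i^2\big(\|\mathcal G_i\|^2-\operatorname{tr}\Lambda\big).$$
The second term has variance $O(\tau^2/N)$. The first is centered, with $k$th cumulant $2^{k-1}(k-1)!\operatorname{tr}\Lambda^k$ for $k\ge2$. For $k\ge3$, telescoping gives
$$|\operatorname{tr}\Lambda^k-\operatorname{tr}\Gamma^k|\le k\,\|\Lambda-\Gamma\|_{op}\max(v,V)^{k-1}=o(\tau^k).$$
Also $\operatorname{tr}\Gamma^k/\tau^k\to\sum_j\ell_j^k$ by dominated convergence, since $\lambda_j/\tau\le j^{-1/2}$. So all cumulants converge to those of the stated limit, which is determined by its moments. □

**Theorem 2.2.2.** *Under $H_0$, (A1)–(A3) and (2.2), $(S-\hat\Delta)/\tau\to_dQ$.*

*Proof.* With probability tending to one, we may insert $1\{D_i\le M\}$ in the middle term of (2.1). That term then has mean zero and variance $o(\tau^2)$ by Lemma 2.1.1. It remains to treat $W$.

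Let $\zeta_i$ be $U_i1\{D_i\le M\}$ minus its mean. Its covariance $\Lambda$ satisfies $\Lambda\preceq\Gamma$ and $\operatorname{tr}(\Gamma-\Lambda)\le2\nu=o(\tau)$. So Lemma 2.2.1 applies with $b'=0$.

Finally, $U_i-\zeta_i$ is centered with $\mathbb E\|U_i-\zeta_i\|^2\le\nu$. Replacing $U_i$ by $\zeta_i$ therefore changes $W$ by a degenerate sum with second moment $O(\lambda_1\nu)=o(\tau^2)$. □

## 2.3 Asymptotic distribution of $S^*$

The variable $Q^*$ has variance $2$. Its distribution is continuous and its support is an interval. So there is a unique $c_\alpha$ with $\mathbb P(Q^*>c_\alpha)=\alpha$.

**Theorem 2.3.1.** *Assume (A1)–(A3) and (2.2), with $F$ and $G$ possibly different. The conditional distribution of $(S^*-\hat\Delta)/\tau$ converges weakly, in probability, to that of $Q^*$. Consequently $(\hat c-\hat\Delta)/\tau\to_pc_\alpha$.*

*Proof.* Put $\tilde U_i=U_i1\{D_i\le M\}$ and
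$$\Theta_i=\tilde U_i\otimes\tilde U_i-\mathbb E(\tilde U_i\otimes\tilde U_i),\qquad\Theta=\frac1N\sum_i\Theta_i .$$
With probability tending to one, $\hat\Gamma$ differs from $\Gamma+\Theta$ by an operator of trace norm $\nu+\|\bar U\|^2=o_p(\tau)$.

Write $q=\mathbb E[D^2;D\le M]=O(N\tau^2)$. Since $\sum_i\mathbb E(U_i\otimes U_i)=N\Gamma$, we have
$$\sum_i\mathbb E\|\Theta_i\|_{HS}^4\le16NM^2q,\qquad\sum_i\mathbb E\Theta_i^2\preceq NM\Gamma,$$
$$\sum_{i\ne j}\mathbb E(\operatorname{tr}\Theta_i\Theta_j)^2\le\sum_{i\ne j}\mathbb E\langle\tilde U_i,\tilde U_j\rangle^4\le N^2M^2V^2 .$$
We now make three estimates.

First, $\operatorname{tr}\Gamma\Theta$ has mean zero and variance at most
$$N^{-2}\sum_i\mathbb E\langle\tilde U_i,\Gamma\tilde U_i\rangle^2\le MV^3/N=o(\tau^4).$$

Second, consider $\operatorname{tr}\Theta^2=N^{-2}\sum_{i,j}\operatorname{tr}\Theta_i\Theta_j$. By (A1), each $\mathbb E(\tilde U_i\otimes\tilde U_i)$ is at most a constant multiple of $\Gamma$. So the mean of $\operatorname{tr}\Theta^2$ is
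$$q/N+O(V^2/N)=\Delta^2/N+o(\tau^2).$$
Its diagonal part has variance at most $16M^2q/N^3$, and its off-diagonal part at most $2M^2V^2/N^2$. Both are $o(\tau^4)$.

Third, expand $\operatorname{tr}\Theta^4$ and use $\operatorname{tr}\Theta_i\Theta_j\Theta_i\Theta_j\le\operatorname{tr}\Theta_i^2\Theta_j^2$. This gives
$$\mathbb E\operatorname{tr}\Theta^4\le16M^2q/N^3+3M^2V^2/N^2=o(\tau^4).$$

Together these show that
$$\operatorname{tr}\hat\Gamma^2/\tau^2\to_p1,\qquad\|\hat\Gamma-\Gamma\|_{op}=o_p(\tau). \tag{2.3}$$

Given the data, $S^*=\|\sum a_i\zeta_i\|^2$, where the $\zeta_i$ are drawn independently from $U_1-\bar U,\dots,U_N-\bar U$. They have covariance $\hat\Gamma$, and $\|\zeta_i\|^2\le4M$ when $\max D_i\le M$. Pass to subsequences on which (2.3) holds almost surely and $\max D_i\le M$ holds eventually. Lemma 2.2.1 with $b'=b$ shows that the off-diagonal part of $S^*$, divided by $\tau$, has the limit $Q^*$.

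The diagonal part $\sum a_i^2\|\zeta_i\|^2$ has conditional mean $\hat\Delta$. Its conditional variance is at most
$$O(N^{-2})\sum_i\big[(D_i-\Delta)^2+D_i\|\bar U\|^2\big]=o_p(\tau^2),$$
by Lemma 2.1.1. □

## 2.4 Size of the BF-test

We use two published facts about $Y=\sum_{k\le j}\omega_k\xi_k^2$ with positive weights.

(F1) $Y$ is self-decomposable, and therefore unimodal (Yamazato, 1978).

(F2) $\mathbb P(Y>\mathbb EY)\ge\mathbb P(\xi^2>1)>0.31$. This is the chi-square case of the extremal theorem of Roosta-Khorasani, Székely and Ascher (2015); see also Székely and Bakirov (2003).

For every $t\ge0$, the variable $Q+\sqrt t\,\xi$ is a weak limit of variables $Y-\mathbb EY$ with $j\ge3$. So (F2) gives $c_\alpha>0$. The distribution of $Q$ is either continuous or concentrated at $0$. Theorems 2.2.2 and 2.3.1 therefore give, under (A1)–(A3) and (2.2),
$$\Pi(H,H)\to\mathbb P(Q>c_\alpha). \tag{2.4}$$
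If $b=0$, this limit is $\alpha$. The next two lemmas bound it when $b>0$.

**Lemma 2.4.1.** *If $b>0$, then $\mathbb P(Q>c_\alpha)<\alpha$.*

*Proof.* For $j\ge3$, the density $f_Y$ is continuous and bounded. Differentiating the Laplace transform of $Y$ gives
$$y f_Y(y)=\int_0^yf_Y(y-u)\,k(u)\,du,\qquad k(u)=\frac12\sum_ie^{-u/(2\omega_i)},\qquad\int_0^\infty k=\mathbb EY .$$
Evaluating at a mode shows that the mode is at most $\mathbb EY$. By (F1), the distribution function of $Y-\mathbb EY$ is concave on $(0,\infty)$. This property passes to weak limits. So for $t>0$, the smooth density $f_t$ of $Q+\sqrt t\,\xi$ is nonincreasing on $(0,\infty)$.

Let $\pi(t)=\mathbb P(Q+\sqrt t\,\xi>c_\alpha)$. The heat equation gives $\pi'(t)=-f_t'(c_\alpha)/2\ge0$. The function $\pi$ is analytic on $(0,\infty)$. It is not constant, because $\pi(2b)=\alpha$ and $\pi(\infty)=1/2$. So it is strictly increasing, and $\pi(0+)<\pi(2b)$. □

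**Lemma 2.4.2.** *Let $Y$ be any random variable independent of $\xi$, and let $u>0$, $s>1$ and $0<\alpha\le0.1$. If $\mathbb P(Y+su\xi>c)=\alpha$, then $\mathbb P(Y+u\xi>c)\ge\bar\Phi(sz_\alpha)$.*

*Proof.* Define $\psi$ on $[0,1]$ by $\psi(\bar\Phi(y))=\bar\Phi(y/s)$. Then
$$\psi'(\bar\Phi(y))=s^{-1}e^{y^2(1-s^{-2})/2}.$$
So $\psi$ is concave on $[0,1/2]$ and convex on $[1/2,1]$.

Let $\mathcal L$ be its tangent line at $x_0=\bar\Phi(sz_\alpha)$, where $\psi(x_0)=\alpha$. By concavity, $\mathcal L\ge\psi$ on $[0,1/2]$. Since $z_\alpha\ge1$, the slope of $\mathcal L$ is at least $s^{-1}e^{(s^2-1)/2}\ge1$. Hence $\mathcal L(1)\ge\alpha+1-x_0\ge\psi(1)$. By convexity, $\mathcal L\ge\psi$ on $[1/2,1]$ as well.

With $B=\bar\Phi((c-Y)/u)$ we obtain $\mathcal L(x_0)=\alpha=\mathbb E\psi(B)\le\mathcal L(\mathbb EB)$. So $\mathbb EB\ge x_0$. □

We can now present the main theorem.

**Theorem 2.4.3.** *Assume (A1), and fix $r>2$ and $K\ge r+1$.*

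*(i) If $p/N\to\gamma\in[0,\infty]$, then*
$$\sup_{H\in\mathcal C_p(r,K)}\Pi(H,H)\to\alpha,\qquad\inf_{H\in\mathcal C_p(r,K)}\Pi(H,H)\to1-\Phi\big(z_\alpha\sqrt{1+4\gamma}\big).$$
*The second limit is attained by $H=N_p(0,I_p)$.*

*(ii) For any sequence of dimensions and of distributions $H\in\mathcal C_p(r,K)$, we have $\Pi(H,H)\to\alpha$ if and only if $\Delta^2/V^2=o(N)$.*

*Proof.* It is enough to consider sequences satisfying (2.2). By (2.4) and Lemma 2.4.1, the limiting size is at most $\alpha$, with equality exactly when $b=0$. This proves (ii). It also gives the first limit in (i), since a normal distribution on a line has $b=0$.

For the lower bound we may suppose that $b>0$ and $\gamma<\infty$. Then $V/\Delta\to0$. For fixed $j$, Theorem 1.3.2(i) and $\lambda_1\le V$ give
$$\sum_{k>j}\lambda_k^2\ge\frac1p\Big(\sum_{j<k\le p}\lambda_k\Big)^2\ge(1-o(1))\frac{\Delta^2}{4p}.$$
Divide by $\tau^2$, let $N\to\infty$, and then let $j\to\infty$. We find that $\gamma>0$ and
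$$b_0\ge\frac b{4\gamma}. \tag{2.5}$$
So with $u^2=b/(2\gamma)$, there is a variable $Y$ independent of $\xi$ such that
$$Q\overset d=Y+u\xi,\qquad Q^*\overset d=Y+\sqrt{1+4\gamma}\,u\xi .$$
Lemma 2.4.2 gives the lower bound.

It remains to treat $H=N_p(0,I_p)$ for $\gamma>0$. By Theorem 1.3.1, $b=4\gamma/(1+4\gamma)$, with $b=1$ when $\gamma=\infty$. By (2.5), $b_0=1-b$. Hence $Q\sim N(0,2(1-b))$ and $c_\alpha=\sqrt2z_\alpha$, and (2.4) gives the stated value. □

**Remark.** A common substitute for $S^*$ is $\sum\hat\lambda_k\xi_k^2$, where the $\hat\lambda_k$ are the eigenvalues of $\hat\Gamma$ (see Gretton et al., 2009). By (2.3) and the cumulant argument in Lemma 2.2.1, it has the same limit as $S^*$. So Theorem 2.4.3 holds for this calibration too.

## 2.5 The critical dimension under heavy tails

**Theorem 2.5.1.** *Assume (A1), and fix $r>1$ and $K\ge r+1$. If $p=o(N^{\min(1,\,2-2/r)})$, then*
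$$\sup_{H\in\mathcal C_p(r,K)}|\Pi(H,H)-\alpha|\to0 .$$
*When $m=n$, the converse also holds.*

*Proof.* Under the condition on $p$, (A3) holds and Theorem 1.3.1 gives $b=0$. So (2.4) proves the first claim. For $r\ge2$, the converse follows from the normal distribution in Theorem 2.4.3.

Now let $r<2$ and $m=n$. Suppose that $p\ge cN^{2-2/r}$ along a subsequence, where $c>0$. Let $H_1$ be standard normal on a subspace of dimension $p'=\lfloor cN^{2-2/r}\rfloor$. Take
$$H=(1-\epsilon/N)H_1+(\epsilon/N)\delta_{z_0},\qquad\|z_0\|=BN .$$
We shall choose $B\ge1$ large and then $\epsilon$ small. The moment ratio in Section 1.1 is at most $\sqrt2\,(1+\epsilon^{1/r}B/\sqrt c)+o(1)$. So $H\in\mathcal C_p(r,K)$ for small $\epsilon$ and large $N$.

Given that $z_0$ is absent from the sample, the rejection probability tends to $\alpha$, because $p'=o(N)$.

Condition next on $z_0$ occurring exactly once, and give that observation the index $0$. Use the map $\varphi$ and the quantities $\Delta,V,D$ of $H_1$. By the expansion in Theorem 1.3.1,
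$$V=O(1),\qquad\operatorname{Var}D=O(1),\qquad\Delta=o(\sqrt N),\qquad\|U_0\|^2=2BN+o(\sqrt N).$$
Both $S$ and $S^*$ have the form $\|\sum_jw_jU_j\|^2$, with weights independent of the data. Given $w$, this variable has mean $w_0^2\|U_0\|^2+(\|w\|^2-w_0^2)\Delta$ and variance $O(BNw_0^2\|w\|^2+\|w\|^4)$.

For $S$ we have $\|w\|=1$ and $Nw_0^2=1$. For $S^*$, let $I_i$ be the resampled indices, so that $w_j=\sum_ia_i1\{I_i=j\}$. The events $\{I_i=I_k\}$, $i<k$, are pairwise independent. Therefore
$$\|w\|^2=1+\sum_{i\ne k}a_ia_k1\{I_i=I_k\}=1+O_p(N^{-1/2}).$$
Moreover, $\sqrt Nw_0$ converges in distribution to the difference of two independent Poisson$(1/2)$ variables. It follows that
$$S^*-S=2B(Nw_0^2-1)+O_p(\sqrt B),$$
where the limiting tail bounds for the remainder divided by $\sqrt B$ do not depend on $B$. Also
$$\lim\mathbb P(Nw_0^2\ge4)\ge2e^{-1/2}\big(1-\tfrac32e^{-1/2}\big)>0.109 .$$

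Rejection requires the bootstrap probability of $\{S^*\ge S\}$ to be at most $\alpha\le0.1$. The remainder must then exceed $6B$ in absolute value with bootstrap probability at least $0.009$. By Markov's inequality, this has limiting probability at most $\alpha/2$ once $B$ is large.

Summing over the number of occurrences of $z_0$, we get
$$\limsup\Pi(H,H)\le\alpha e^{-\epsilon}(1+\epsilon/2)+\epsilon^2/2,$$
which is less than $\alpha$ for small $\epsilon$. □

## 2.6 Power properties of the BF-test

In this section $m=n$ and $\mathcal E=\mathcal E(F-G)$.

**Theorem 2.6.1.** *Assume (A1)–(A3) and $m=n$.*

*(i) If $N\mathcal E/\tau\to\infty$, then $\Pi(F,G)\to1$.*

*(ii) Suppose that $V=o(\Delta/\sqrt N)$ and $N^{3/2}\mathcal E/\Delta\to\kappa$. Then $\Pi(F,G)\to0$ if $\kappa<4\sqrt2z_\alpha$, and $\Pi(F,G)\to1$ if $\kappa>4\sqrt2z_\alpha$.*

*(iii) If $N\mathcal E/V\to\infty$, the level $\alpha$ permutation test based on $S$ has power tending to $1$.*

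*Proof.* Let $\delta=\mathbb E\varphi(X_1)-\mathbb E\varphi(Y_1)$, so that $\|\delta\|^2=\mathcal E$. Then
$$a_iU_i=\frac{\delta}{2\sqrt N}+a_i(U_i-\mathbb EU_i),$$
and the average covariance of the $U_i$ is at most $\Gamma$. So $W$ is the sum of the constant $(N-1)\mathcal E/4$, a centered linear term with variance at most $NV\mathcal E$, and a centered quadratic term with variance at most $2V^2$. The middle term of (2.1) vanishes. Thus
$$W=\frac{(N-1)\mathcal E}4+O_p\big(V+\sqrt{NV\mathcal E}\big),\qquad S-\hat\Delta=W+o_p(\tau). \tag{2.6}$$

By Theorem 2.3.1, $\hat c-\hat\Delta=O_p(\tau)$, which proves (i).

In (ii) we have $b=1$ and $\tau\sim\Delta/\sqrt N$. So $(\hat c-\hat\Delta)/\tau\to_p\sqrt2z_\alpha$, while $(S-\hat\Delta)/\tau\to_p\kappa/4$.

For (iii), $S-W$ is unchanged by permutations. Under a random permutation, a product of two distinct signs $\sqrt Na_i$ has mean $O(N^{-1})$, and a product of four has mean $O(N^{-2})$. By the Cauchy–Schwarz inequality, the permuted $W$ has conditional second moment $O(N^{-2})\sum_{i\ne j}\langle U_i,U_j\rangle^2=O_p(V^2)$. Its critical value is therefore $O_p(V)$, and (2.6) finishes the proof. □

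We now specialize to a quantitative form of the setting of Biswas and Ghosh (2014) and Shi (2015). Let $\mu_1,\mu_2$ and $\Sigma_1,\Sigma_2$ be the means and covariance matrices. Put $\sigma_i^2=\operatorname{tr}\Sigma_i/p$ and $v^2=\|\mu_1-\mu_2\|^2/p$.

**Corollary 2.6.2.** *Let $m=n\to\infty$, $N=o(p)$ and $0<\alpha\le0.1$. Suppose that the coordinates have uniformly bounded fourth moments, that $\sigma_1,\sigma_2$ are bounded away from zero, and that $\|X_1-X_2\|^2$, $\|X_1-Y_1\|^2$ and $\|Y_1-Y_2\|^2$ have variance $O(p)$. Then $\Delta$ is of order $\sqrt p$. If $N^{3/2}\mathcal E/\Delta\to\kappa\in[0,\infty]$, then*
$$\Pi(F,G)\to\begin{cases}0,&\kappa<4\sqrt2z_\alpha,\\ 1,&\kappa>4\sqrt2z_\alpha.\end{cases}$$
*The permutation test has power tending to $1$ whenever $N\mathcal E\to\infty$.*

*Proof.* The inequality $|\sqrt u-\sqrt{u_0}|\le|u-u_0|/\sqrt{u_0}$ shows that each of the three distances has variance $O(1)$. Their means and $L^4$ norms are of order $\sqrt p$, so (A2) holds with $r=4$.

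Double centering the $2\times2$ table of mean distances gives entries $\pm\mathcal E/4$. Hence $V\le\mathcal E/4+O(1)$. Since $\Delta/\sqrt N\to\infty$, Theorem 2.6.1(ii) applies when $\kappa<\infty$, and part (i) applies when $\kappa=\infty$. Part (iii) gives the last claim. □

**Remark.** In this setting each mean distance is within $O(p^{-1/2})$ of its root mean square. Therefore
$$\mathcal E=\sqrt p\;\frac{4v^2+2(\sigma_1-\sigma_2)^2}{2\sqrt{\sigma_1^2+\sigma_2^2+v^2}+\sqrt2(\sigma_1+\sigma_2)}+O(p^{-1/2}).$$
Biswas and Ghosh (2014) and Shi (2015) attribute the poor power of the BF-test to a cancellation that occurs when $v^2\le|\sigma_1^2-\sigma_2^2|$. The cancellation makes $\mathcal E$ quadratic in $\sigma_1-\sigma_2$, but the signal still grows like $\sqrt p$. The bootstrap threshold grows at the same rate, so the BF-test cannot use this growth. The permutation test can.

# Chapter 3. Numerical Values and Conclusions

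## 3.1 Values of the limiting size

The table evaluates the limit in Theorem 2.4.3 at $\alpha=0.05$; it is not a simulation. Each entry is both the limiting size for standard normal data and the smallest limiting size over $\mathcal C_p(r,K)$ with $r>2$.

| $\lim p/N$ | 0 | 0.01 | 0.1 | 0.25 | 0.5 | 1 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Size | 0.050 | 0.047 | 0.026 | 0.010 | 0.0022 | 0.0001 | 0 |

## 3.2 Conclusions

Suppose that the sample sizes are comparable, $\alpha\le0.1$, and (A2) holds with $r>2$. Then the BF-test never exceeds its level asymptotically, in any dimension. It is uniformly exact precisely when $p=o(N)$, and independent normal coordinates are the worst case. In the regime of Corollary 2.6.2, its power tends to zero against a range of alternatives that the permutation test detects with probability tending to one. The results are asymptotic. The power results, and the necessity of the heavy-tail condition, are proved only for equal sample sizes.

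# REFERENCES

1. Arcones, M. A. and Giné, E. (1992). On the bootstrap of U and V statistics. *Ann. Statist.* **20**, 655–674.
2. Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.* **88**, 190–206.
3. Biswas, M. and Ghosh, A. K. (2014). A nonparametric two-sample test applicable to high dimensional data. *J. Multivariate Anal.* **123**, 160–171.
4. Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. *Electron. J. Stat.* **15**, 5455–5522.
5. Edelmann, D., Richards, D. and Vogel, D. (2020). The distance standard deviation. *Ann. Statist.* **48**, 3395–3416.
6. El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**.
7. Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* **34**.
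8. Gao, H. and Shao, X. (2023). Two sample testing in high dimension via maximum mean discrepancy. *J. Mach. Learn. Res.* **24**.
9. Giessing, A. and Fan, J. (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.
10. Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. K. (2009). A fast, consistent kernel two-sample test. *Adv. Neural Inf. Process. Syst.* **22**.
11. Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* **67**, 427–444.
12. Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Proc. 36th Conference on Learning Theory*.
13. Roosta-Khorasani, F., Székely, G. J. and Ascher, U. M. (2015). Assessing stochastic algorithms for large scale nonlinear least squares problems using extremal probabilities of linear combinations of gamma random variables. *SIAM/ASA J. Uncertain. Quantif.* **3**, 61–90.
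14. Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* **9**, 511–530.
15. Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44**, 522–536.
16. Shi, S. (2015). *High-Dimensional Behavior of Some Multivariate Two-Sample Tests*. Master's thesis, Concordia University.
17. Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* **126**, 184–202.
18. Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35**, 2769–2794.
19. Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.
20. Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* **6**, 523–531.
21. Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* **110**, 411–430.
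22. Zhu, C. and Shao, X. (2021). Interpoint distance based two sample tests in high dimension. *Bernoulli* **27**, 1189–1211.
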